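# When Taxes Achieve Optimal Approximation: Congestion Games with Heterogeneous Agents and Non-Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paccagnan and Gairing proved that in unweighted congestion games with convex resource costs, efficiently computed taxes have a price of anarchy matching the best polynomial time approximation ratio. We show that either hypothesis can be removed at the loss of at most a constant factor, but that both cannot be removed together. The benchmark is a correlation gap $\kappa$, which is the exact approximation threshold for any class of costs and of integer weights (in fixed dimension, encoded in unary).

First, for weighted and multi-class games with increasing marginal costs, we give non-negative taxes with price of anarchy at most $\kappa+\varepsilon$. These taxes observe the weights present on a resource, and they guarantee that pure equilibria exist. Second, for unweighted games we achieve $2\kappa+\varepsilon$ for all non-decreasing total costs, and $27\kappa$ for arbitrary positive costs when subsidies are allowed. Third, for arbitrarily large $Q$ there are multi-class games with non-decreasing latencies and $\kappa\le Q$ in which all resource taxes, however computed, leave a coarse correlated equilibrium costing at least $Q^{7/4}$ times the optimum. A strict gap occurs already in unweighted games.

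## 1. Introduction

In a congestion game (R. W. Rosenthal 1973), agents choose sets of resources whose costs depend on their use. A planner who wants a low social cost might dictate the choices, and is then limited only by computation. More often the planner can only tax the resources and let the agents decide. Paccagnan and Gairing (2021) discovered that in the worst case the second planner loses nothing: suitable taxes have a price of anarchy equal to the factor below which approximation is NP-hard.

Their theorem has two hypotheses. All agents contribute equally to congestion, which excludes cars sharing a road with trucks, or jobs of different sizes. The total cost of a resource is convex in its load, which excludes set-up costs, saturating delays and capacity bought in discrete units. This raises the following question.

*Is the equivalence between taxes and algorithms a general principle, or a consequence of these hypotheses?*

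We answer it for the robust price of anarchy, which is taken over coarse correlated equilibria and so covers the outcomes of no-regret learning.

> *With increasing marginal costs, weight-aware taxes match the best algorithm. With equal weights, taxes and subsidies come within a universal constant of it. With neither property, they can fall behind by an arbitrarily large factor.*

### Significance and comparison with existing results

Paccagnan and Gairing leave open the design of optimal taxes for weighted games. Fischer, Gairing and Paccagnan (2023) solve this problem for polynomial latencies and unrestricted weights, with taxes that depend only on the total load. Their theorem for general latencies assumes that a certain recursion has a non-decreasing solution, and Appendix A.5 shows that this assumption can fail.

Our taxes also observe the individual weights on a resource, and need no such assumption. They are optimal for every convex cost and every set of admissible integer weights. When weights are bounded, the resulting ratio can be close to one in cases where the earlier guarantees are not (Corollary 1).

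The analyses in these works rely on convexity throughout. Theorems 3 and 4 show that without convexity, static taxes remain within a constant of optimal in unweighted games, but are no longer exactly optimal.

### 1.1. Model and taxation mechanisms

A *class* consists of a dimension $D$, a set $W\subseteq\mathbb N_0^D\setminus\{0\}$ of weights, and a set $\mathscr C$ of costs $c:\mathbb N_0^D\to\mathbb Q_{\ge0}$ that vanish exactly at $0$. A game in the class has agents $i\in[N]$ with weights $w_i\in W$, and resources $r\in\mathcal R$ with costs $c_r\in\mathscr C$. Agent $i$ chooses an action from an explicit list $\mathcal A_i$ of non-empty subsets of $\mathcal R$.

Let $S_r(a)$ be the set of users of $r$ in allocation $a$, and let $w(S)=\sum_{i\in S}w_i$. The social cost is
$$\mathrm{SC}(a)=\sum_r c_r\big(w(S_r(a))\big),$$
and $\mathrm{OPT}$ is its minimum.

A user of weight $w$, whose co-users have the multiset of weights $T$, bears a share $\ell_r(w,T)\ge0$. The shares add up to the cost of the resource. Three cases are of particular interest:

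- *Unweighted* games have $D=1$, $W=\{1\}$ and $c(x)=x\ell(x)$.
- *Weighted* games have $D=1$.
- *Multi-class* games have the unit vectors as weights.

**Taxation mechanisms.** A mechanism sees the whole game and sets a tax $\tau_r(w,T)$ on each resource. Agent $i$ then minimizes
$$C_i(a)=\sum_{r\in a_i}(\ell_r+\tau_r)\big(w_i,\,S_r(a)\setminus\{i\}\big),$$
where a set of agents stands for its multiset of weights. Agents of equal weight are thus treated alike. In unweighted games these are the usual congestion-dependent taxes. A negative tax is a subsidy, and taxes do not count towards the social cost.

A distribution over allocations is a *coarse correlated equilibrium* (CCE) if $\mathbb E[C_i(a)-C_i(a_i',a_{-i})]\le0$ for all $i$ and $a_i'\in\mathcal A_i$. The *price of anarchy* of a mechanism is the supremum of $\mathbb E\,\mathrm{SC}/\mathrm{OPT}$ over all games in the class and all CCE of the taxed game. Upper bounds on it also apply to pure Nash, mixed Nash and correlated equilibria.

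Write $\Delta_wc(x)=c(x+w)-c(x)$. The following assumption is made only where it is stated.

**Assumption 1 (increasing marginal costs).** For all $c\in\mathscr C$, all $w,w'\in W$ and all sums $x$ of weights (including $x=0$), we have $\Delta_wc(x+w')\ge\Delta_wc(x)$.

For $D=1$ it holds whenever $c$ is convex, and hence for all non-decreasing semi-convex latencies.

**Conventions.** The class is fixed and weights are encoded in unary. Each $c_r(x)$ can be evaluated in time polynomial in the instance size and $|x|$, the sum of the coordinates of $x$.

### 1.2. Our contributions

**The benchmark.** Take $c\in\mathscr C$ and any finite population with weights in $W$. Let $S$ be a random subset of it that is not always empty. Let $\hat S$ contain each agent independently, with the same marginal probabilities as $S$. The *correlation gap* of the class is the supremum over all these choices,
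$$\kappa=\sup\frac{\mathbb E\,c(w(\hat S))}{\mathbb E\,c(w(S))}.$$

**Theorem 1.** *In every class, the minimum social cost is NP-hard to approximate within any constant factor smaller than $\kappa$. If $\kappa<\infty$, it can be approximated within $\kappa$ in polynomial time.*

This adapts the reduction of Paccagnan and Gairing and the rounding of Makarychev and Sviridenko (2018). It serves as the yardstick for our three main results.

**Heterogeneous agents.**

**Theorem 2.** *Suppose that Assumption 1 holds and $\kappa<\infty$. For every $\varepsilon>0$ there are non-negative taxes, constructed and evaluated in polynomial time, whose price of anarchy is at most $\kappa+\varepsilon$. The taxed game has an exact potential, and hence a pure Nash equilibrium.*

Each user pays its expected marginal cost in a random environment, in which the real co-users are gradually replaced by a Poisson population drawn from a linear program.

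**Corollary 1.** *Let $D=1$ and $\mathscr C=\{c\}$ with $c$ convex. The ratio $\kappa$ in Theorems 1 and 2 equals*

1. *$\sup_{x\in\mathbb N}\mathbb E\,c(\mathrm{Poi}(x))/c(x)$, if $W=\{1\}$;*
2. *$\sup_{x\in\mathbb N}\mathbb E\,c(x\,\mathrm{Poi}(1))/c(x)$, if $W=\mathbb N$;*
3. *$1+\alpha\bar w/(\alpha\bar w+\beta)$, if $c(x)=\alpha x^2+\beta x$ with $\alpha>0$, $\beta\ge0$, and $\max W=\bar w$.*

The first case recovers the ratio of Paccagnan and Gairing. In the third case, the guarantees of Makarychev and Sviridenko and of Fischer et al. equal $2$ for all such $\alpha,\beta$.

**Non-convex costs.**

**Theorem 3.** *Consider an unweighted class with $\kappa<\infty$.*

*(a) If every $c\in\mathscr C$ is non-decreasing, then for every $\varepsilon>0$ one can compute in polynomial time non-negative taxes with price of anarchy at most $2\kappa+\varepsilon$.*

*(b) With no assumption on $\mathscr C$, one can compute in polynomial time taxes of either sign with price of anarchy at most $27\kappa$.*

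Part (a) includes all non-decreasing latencies, as well as economies of scale. In part (b), the danger is that equilibria concentrate on isolated expensive loads. We prevent this by moving from an optimal fractional solution to one with the same mean loads whose variances are proportionally fair.

**Where taxes fall behind.**

**Theorem 4.** *The following hold for taxes of either sign and with no limit on computation.*

*(a) There are an unweighted class with a single non-decreasing total cost, a number $\lambda>\kappa$, and a game in the class in which all taxes leave a CCE of cost at least $\lambda\cdot\mathrm{OPT}$.*

*(b) For arbitrarily large $Q$ there is a multi-class game with the following properties. It has a single cost function $c$, whose per-user latency $c(x)/|x|$ is non-decreasing in every coordinate. Its class has $\kappa\le Q$. All taxes leave a CCE of cost at least $Q^{7/4}\cdot\mathrm{OPT}$.*

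The proof exploits changes of allocation that leave every load fixed. No tax can detect them, so a correlation device can use them freely.

### 1.3. Related work

**Computational lower bounds.** Our reduction descends from Feige (1998), through Dudycz et al. (2020), Barman et al. (2021) and Paccagnan and Gairing (2021). The term correlation gap follows Agrawal et al. (2012), who compare the independent distribution with the most expensive coupling. We compare it with the cheapest one.

**Taxation mechanisms.** Caragiannis et al. (2010) treat linear latencies, Bilò and Vinci (2019) polynomial ones, and Paccagnan et al. (2021) mechanisms with only local information. Our upper bounds are smoothness arguments in the sense of Roughgarden (2015).

The recursion defining the taxes of Paccagnan and Gairing is the Poisson Stein equation of Chen (1975). Section 3 solves its multivariate form by the generator method of Barbour (1988). The resulting prices resemble the Shapley shares of Kollias and Roughgarden (2015) and the potentials of Filmus and Ward (2014).

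**Other tools.** Section 4 uses a program in the style of Eisenberg and Gale (1959), and a discrete form of the zero-bias transform of Goldstein and Reinert (1997). Section 5 combines the minimax theorem with stationary distributions, as Hart and Schmeidler (1989) do.

### 1.4. Roadmap

Sections 2 to 5 prove Theorems 1 to 4 in order. The appendix contains the proofs of the auxiliary lemmas.

## 2. The approximation threshold

### 2.1. Background tools

**A relaxation.** For a profile $y$ of mixed actions, let $p_{ir}(y)$ be the probability that $i$ uses $r$. Let $\nu_r$ range over distributions on subsets of $[N]$. Consider
$$\min\ \sum_r\mathbb E_{S\sim\nu_r}c_r(w(S))\quad\text{subject to}\quad \Pr_{S\sim\nu_r}(i\in S)=p_{ir}(y)\ \text{ for all } i,r.\tag{1}$$
Each $\nu_r$ can be encoded as a unit flow in an acyclic graph whose node $(i,x)$ records the weight $x$ selected among the first $i$ agents. Hence (1) is a linear program of polynomial size.

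Fix an optimal solution $y^0$, and let $\omega_r$ be the contribution of $r$ to its value. Every allocation gives a feasible point, so $\sum_r\omega_r\le\mathrm{OPT}$.

**Lemma 1.** *Let $c\in\mathscr C$, let the random set $S$ have marginals $p_i$, and let $\theta_i\in[0,1]$. If $B_i\sim\mathrm{Ber}((1-\theta_i)p_i)$ and $P_i\sim\mathrm{Poi}(\theta_ip_i)$ are all independent, then*
$$\mathbb E\,c\Big(\sum_iw_i(B_i+P_i)\Big)\le\kappa\,\mathbb E\,c(w(S)).$$

*Proof.* Give every agent $M$ clones of the same weight. With probability $\theta_i$, replace a member $i$ of $S$ by a uniformly random clone of $i$. This leaves $w(S)$ unchanged, and each clone has marginal $\theta_ip_i/M$. Apply the definition of $\kappa$, let $M\to\infty$, and use Fatou's lemma. ∎

**Regret.** Define
$$\mathrm{Reg}_y(a)=\sum_i\mathbb E_{a_i'\sim y_i}\big[C_i(a)-C_i(a_i',a_{-i})\big].$$
Its expectation under a CCE is non-positive. Hence every CCE costs at most $V$ if, for some $\Gamma>0$,
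$$\mathrm{Reg}_y(a)\ge\Gamma\,(\mathrm{SC}(a)-V)\quad\text{for all }a.\tag{2}$$

**Label cover.** An instance is a bipartite graph of right degree $h$. Each edge $e$ carries a map $\pi_e$ from left labels to a right alphabet $[\beta]$. For every $h\ge2$ and $\delta>0$ there is a constant $\beta$ for which the following cases are NP-hard to distinguish (Feige 1998; Dudycz et al. 2020; Paccagnan and Gairing 2021, Proposition 1).

- YES: under some labeling of the left vertices, the $h$ projected labels agree at every right vertex.
- NO: under every such labeling, they are pairwise distinct at all but a $\delta$ fraction of the right vertices.

### 2.2. Proof of Theorem 1

Sampling the actions independently from $y^0$ gives expected cost at most $\kappa\sum_r\omega_r$. Conditional expectations can be computed by dynamic programming, which derandomizes the algorithm.

For hardness, take $c$, weights $w_1,\dots,w_h$ and a random set $S\subseteq[h]$ whose ratio exceeds the target factor. By continuity, we may assume that $S=S(\xi)$ with $\xi$ uniform on a finite set $\Xi$.

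Given a label cover instance, create an agent $(v,j)$ of weight $w_j$ for every left vertex $v$ and every $j\in[h]$. Its actions are indexed by the labels of $v$. Create a resource $(u,\chi)$ with cost $c$ for every right vertex $u$ and every map $\chi:[\beta]\to\Xi$. Agent $(v,j)$ with label $l$ uses $(u,\chi)$ exactly when $v$ is the $j$th neighbor of $u$ and $j\in S(\chi(\pi_{vu}(l)))$. Discard agents that use no resource.

*Completeness.* In the YES case, let all agents follow the good labeling. The average cost of a resource is $\mathbb E\,c(w(S))$.

*Soundness.* An allocation defines $h$ labelings, one for each $j$. Call $u$ bad if two of its $h$ agents project to the same label. Let each left vertex adopt one of the $h$ labelings at random. A bad vertex then sees a coincidence with probability at least $h^{-2}$. So in the NO case, at most an $h^2\delta$ fraction of the right vertices are bad.

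At every other vertex, the agents read distinct coordinates of $\chi$. The users of a random resource there are distributed as $\hat S$. The average cost is therefore at least $(1-h^2\delta)\,\mathbb E\,c(w(\hat S))$. Taking $\delta$ small finishes the proof. ∎

### 2.3. Proof of Corollary 1

Lemma 1, applied to a deterministic set with all $\theta_i=1$, gives the three lower bounds. For the upper bounds, put $L=w(S)$ and $X=w(\hat S)$.

In case 1, a sum of independent Bernoulli variables is below the Poisson variable of the same mean in convex order. Also $v\mapsto\mathbb E\,c(\mathrm{Poi}(v))$ is convex. Hence $\mathbb E\,c(X)\le\mathbb E\,c(\mathrm{Poi}(L))$.

In case 2, use the inequality of Makarychev and Sviridenko (2018): $X$ is below $PL$ in convex order, where $P\sim\mathrm{Poi}(1)$ is independent of $L$.

In case 3, $\operatorname{Var}X\le\sum_iw_i^2p_i\le\mathbb E[L\min(L,\bar w)]$. Hence $\mathbb E\,c(X)\le\mathbb E\,c(L)+\alpha\,\mathbb E[L\min(L,\bar w)]$. The ratio $\alpha x\min(x,\bar w)/c(x)$ is largest at $x=\bar w$. ∎

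## 3. Optimal taxes for heterogeneous agents

Suppose that Assumption 1 holds and $\kappa<\infty$. Fix a resource, drop its index, and put $p_i=p_{ir}(y^0)$. Let $Z_t=\sum_iw_iP_i$, with independent $P_i\sim\mathrm{Poi}(tp_i)$. For a multiset $T$ of weights, let $T^{(t)}$ be the total weight left after deleting each element independently with probability $t$.

**Definition 1.** The *price* of a user of weight $w$ with co-users $T$ is
$$f(w,T)=\int_0^1\mathbb E\,\Delta_wc\big(T^{(t)}+Z_t\big)\,dt.$$

**Lemma 2.** *The prices are finite and have the following properties.*

*(a) $f(w,T)\ge c(w)$, and $f(w,T)$ does not decrease when an element is added to $T$.*

*(b) There is a function $\Phi$ on multisets with $f(w,T)=\Phi(T+w)-\Phi(T)$. On sets of agents of the game, $\Phi$ can be evaluated to within $\eta$ in time polynomial in the instance size and $\log(1/\eta)$.*

*(c) For every $S\subseteq[N]$,*
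$$\sum_{i\in S}f(w_i,S\setminus\{i\})-\sum_{i=1}^Np_if(w_i,S)=c(w(S))-\mathbb E\,c(Z_1).$$

In unweighted games, (c) is the recursion of Paccagnan and Gairing.

*Proof of Theorem 2.* Suppose first that the agents perceive the costs $f_r$. Write $S_r=S_r(a)$. Then
$$\begin{aligned}\mathrm{Reg}_{y^0}(a)&=\sum_r\Big[\sum_{i\in S_r}f_r(w_i,S_r\setminus\{i\})-\sum_ip_{ir}f_r(w_i,S_r\setminus\{i\})\Big]\\&\ge\sum_r\big[c_r(w(S_r))-\kappa\,\omega_r\big]\\&\ge\mathrm{SC}(a)-\kappa\,\mathrm{OPT}.\end{aligned}$$
The first inequality uses Lemma 2(a) and (c), followed by Lemma 1 with all $\theta_i=1$.

It remains to make the taxes computable and non-negative. Let $c_{\min}=\min_{r,i}c_r(w_i)$, so that $\mathrm{OPT}\ge c_{\min}$. Put $\eta=\min(\varepsilon,1)\,c_{\min}/(4N|\mathcal R|)$. Let $\tilde\Phi_r$ be a deterministic $\eta$-approximation of $\Phi_r$, computed from the sorted multiset, and let $\tilde f_r$ be its increments.

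Each price changes by at most $2\eta$. So the regret changes by at most $\varepsilon\,\mathrm{OPT}$, and $\tilde f_r\ge c_{\min}/2$. Set
$$\tau_r=\Gamma\tilde f_r-\ell_r,\qquad \Gamma=2\max_rc_r(w([N]))/c_{\min}.$$
These taxes are non-negative, and (2) holds with $V=(\kappa+\varepsilon)\mathrm{OPT}$. The function $\Gamma\sum_r\tilde\Phi_r(S_r(a))$ is an exact potential. ∎

## 4. Near-optimal taxes for non-convex costs

In this section games are unweighted. Given $y$ and a resource with marginals $p_i=p_{ir}(y)$, put
$$v=\sum_ip_i,\qquad u(S)=\sum_{i\notin S}p_i,\qquad d(S)=\sum_{i\in S}(1-p_i).$$
Note that $d(S)-u(S)=|S|-v$. If resource $r$ has perceived cost $f_r(x)$ at load $x$, then
$$\mathrm{Reg}_y(a)=\sum_r\big[d_r(S_r)f_r(|S_r|)-u_r(S_r)f_r(|S_r|+1)\big].\tag{3}$$

### 4.1. Non-decreasing costs

A non-decreasing cost is a sum of steps, and we price each step separately.

**Lemma 3.** *For rational $v>0$ and $t\in\mathbb N$, there is an explicit rational, non-negative and non-decreasing function $f^t$ with*
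$$xf^t(x)-vf^t(x+1)\ge\mathbf 1[x\ge t]-2\Pr(\mathrm{Poi}(v)\ge t)\qquad\text{for all }x\in\mathbb N_0.$$

*Proof of Theorem 3(a).* Take $y=y^0$. If $v_r>0$, let $f_r=\sum_{t=1}^N(c_r(t)-c_r(t-1))f^t$, where $f^t$ is built with $v=v_r$. If $v_r=0$, let $f_r\equiv c_r(N)$.

Since $f_r$ is non-decreasing, its term in (3) at load $x\le N$ is at least
$$xf_r(x)-v_rf_r(x+1)\ge c_r(x)-2\,\mathbb E\,c_r(\mathrm{Poi}(v_r))\ge c_r(x)-2\kappa\omega_r.$$
Levy the taxes $\Gamma f_r$. The original latencies lower the regret by at most $N\sum_rc_r(N)$. Since $\mathrm{OPT}\ge\min_rc_r(1)$, a value of $\Gamma$ with polynomially many bits gives (2) with $V=(2\kappa+\varepsilon)\mathrm{OPT}$. ∎

### 4.2. Arbitrary costs

Let $Y$ be the polytope of mixed profiles with the same mean loads $v_r$ as $y^0$. For $y,y'\in Y$, define
$$B_r(y,y')=v_r-\sum_ip_{ir}(y)p_{ir}(y'),\qquad s_r(y)=B_r(y,y).$$
Thus $s_r(y)$ is the variance of the load of $r$ under independent play.

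Let $\mathcal R^+$ be the set of resources for which $s_r$ is not identically zero on $Y$. On every other resource the marginals are $0$ or $1$ throughout $Y$, and hence constant. Put $\Omega=\sum_{r\in\mathcal R^+}\omega_r$. We choose $y$ to nearly maximize $\sum_{r\in\mathcal R^+}\omega_r\ln s_r(y)$.

**Lemma 4.** *One can find in polynomial time a point $y\in Y$ with $s_r(y)>0$ on $\mathcal R^+$ such that*
$$\sum_{r\in\mathcal R^+}\omega_r\frac{B_r(y,y')}{s_r(y)}\le1.001\,\Omega\ \text{ for all }y'\in Y,\qquad\sum_{r\in\mathcal R^+}\omega_r\frac{s_r(y^0)}{s_r(y)}\le1.002\,\Omega.$$

Fix this $y$. Call a random user set $S$ of a resource *balanced* if
$$\mathbb E\big[u(S);\,|S|=x\big]=\mathbb E\big[d(S);\,|S|=x+1\big]\qquad\text{for }0\le x<N.\tag{4}$$
Summing over $x$ shows that a balanced set has $\mathbb E|S|=v$.

In the next two lemmas, fix $r\in\mathcal R^+$ and drop its index. Write $s=s_r(y)$, $s^0=s_r(y^0)$ and $m=\lfloor v\rfloor$. Let $\Pi$ be the law $\mathrm{Poi}(v)$.

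**Lemma 5.** *For all integers $0\le a\le m\le b$,*
$$\sum_{x=a}^{b+1}\Pi(x)c(x)\le\kappa\omega\Big(10\,\Pi([a,b])+2\sqrt{12s^0}\;\Pi(m)\Big).$$

**Lemma 6.** *If $S$ is balanced and $B=\mathbb E\,u(S)$, then*
$$\mathbb E\,c(|S|)\le\frac{\kappa\omega}{s}\Big(20B+\sqrt{12}\,(B+s^0)\Big).$$

*Proof.* Let $X=|S|$ have law $\pi$. Let $\varphi(x)$ be the common value in (4), extended by zero. From $d-u=X-v$ we get $\varphi(x-1)-\varphi(x)=(x-v)\pi(x)$, so $\varphi(x)=\mathbb E[X-v;\,X>x]$. It follows that
$$\sum_x\varphi(x)=B=\operatorname{Var}X,\qquad\varphi(m)=\tfrac12\mathbb E|X-v|\le\tfrac12\sqrt B.\tag{5}$$

Put $\psi=\varphi/\Pi$. On the event $X=x$ we have $vd-xu=(x-v)(v-u)$, and always $u\le v$. So $v\varphi(x-1)-x\varphi(x)$ is non-positive for $x\le v$ and non-negative for $x\ge v$. In other words, $\psi$ is non-decreasing up to $m$ and non-increasing afterwards.

Next, $u+d\ge\sum_ip_i(1-p_i)=s$ for every set. We distinguish two cases.

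- If $x\le v$, then $2u\ge s$. Hence $\pi(x)\le\frac2s\psi(x)\Pi(x)$.
- If $x>v$, then $2d\ge s+x-v\ge sx/v$, because $s\le v$. Hence $\pi(x)\le\frac{2v}{sx}\varphi(x-1)=\frac2s\psi(x-1)\Pi(x)$.

For $0\le t<\psi(m)$, the set $\{\psi>t\}$ is an interval $[a_t,b_t]$ containing $m$. Therefore
$$\mathbb E\,c(X)\le\frac2s\int_0^{\psi(m)}\sum_{x=a_t}^{b_t+1}\Pi(x)c(x)\,dt\le\frac{2\kappa\omega}{s}\Big(10\sum_x\varphi(x)+2\sqrt{12s^0}\,\varphi(m)\Big),$$
by Lemma 5. Now apply (5) and $2\sqrt{s^0B}\le s^0+B$. ∎

*Proof of Theorem 3(b).* Take the feasible set of (1), with variables $(y',\nu')$. Add the constraints that every $\nu'_r$ is balanced with respect to $y$, and *maximize* the cost. Independent play from $y$ is feasible. Let $V$ be the maximum.

This linear program has polynomial size. For each resource, use variables $z_x=\Pr(|S|=x)$ and $z_{xi}=\Pr(|S|=x,\ i\in S)$. They come from a distribution exactly when $\sum_xz_x=1$, $0\le z_{xi}\le z_x$ and $\sum_iz_{xi}=xz_x$.

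Balance forces $y'\in Y$, and $\mathbb E\,u_r=B_r(y,y')$. Resources outside $\mathcal R^+$ contribute exactly $\omega_r$. By Lemmas 4 and 6, the others contribute at most
$$\big(1.001(20+\sqrt{12})+1.002\sqrt{12}\big)\kappa\,\Omega\le27\kappa\,\Omega.$$
Hence $V\le27\kappa\,\mathrm{OPT}$.

Let $f_r(x+1)$ be optimal Lagrange multipliers of the constraints (4). By duality, the Lagrangian is at most $V$ on the whole feasible set of (1). At an allocation $a$, this reads
$$\mathrm{SC}(a)-\sum_r\big[d_r(S_r)f_r(|S_r|)-u_r(S_r)f_r(|S_r|+1)\big]\le V.$$
By (3), the taxes $f_r-\ell_r$ satisfy (2). ∎

## 5. Taxes can fall behind algorithms

### 5.1. Construction

Let $n=2000$, and let $h$ be a sufficiently large even integer. The *base game* has $n$ resources and $2h$ unweighted agents. Each of $h$ *plus* agents uses one resource of its choice. Each of $h$ *minus* agents uses all resources except one of its choice. In both cases we say that the agent *points at* the chosen resource.

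Every resource has the cost
$$g(x)=x+\tfrac12b(x)+\frac{2n^2}{h}(x-h)_+,\qquad b(x)=\mathbf 1\big[x\text{ is odd and }x\ge h-h/n\big].$$
The increments of $g$ lie in $[\frac12,2]$, and $x\le g(x)\le2x$. If everybody points at the same resource, all loads equal $h$ and the social cost is $nh$. Put
$$\kappa_0=1+0.285/h,\qquad\lambda=1+0.4995/h.$$
Since $\frac74\cdot0.285<0.4995$, we have $\lambda>\kappa_0^{7/4}$ for large $h$.

The *amplified game* has $D$ classes of agents on the same $n$ resources. Each class is a copy of the base population. For an integer $k\ge4$, the cost is
$$c(x)=\frac{|x|}{D}+G(x)^k,\qquad G(x)=\frac1D\sum_{j=1}^Dg(x_j).$$
Adding one user multiplies $G$ by at least $1+1/(4|x|)$. Hence $c(x)/|x|$ is non-decreasing in every coordinate.

**Lemma 7.** *For large $h$, the correlation gap of $g$ is at most $\kappa_0$. If in addition $D$ is large in terms of $k$, the correlation gap of $c$ is at most $2\kappa_0^k$.*

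### 5.2. Expensive distributions without regret

**Lemma 8.** *Let $\mu$ be any distribution on pairs $(i,a_i')$ with $a_i'\in\mathcal A_i$ in the base game. There is a distribution $\sigma$ on allocations with $\mathbb E_\sigma\mathrm{SC}\ge\lambda nh$ such that, under all taxes,*
$$\mathbb E_{a\sim\sigma}\,\mathbb E_{(i,a_i')\sim\mu}\big[C_i(a)-C_i(a_i',a_{-i})\big]=0.$$

*Proof.* Let $r_0$ be a resource at which $a_i'$ points with probability at least $1/n$. For a feasible load vector $x$, put
$$e(x)=\sum_r(x_r-h)_+=\sum_r(h-x_r)_+\le h.$$
Let $q(x)$ be the number of resources other than $r_0$ with even load. Choose one of them as the *pivot*, or choose $r_0$ if there is none.

Realize $x$ by a random allocation as follows. At each resource $r$, point $(x_r-h)_+$ plus agents and $(h-x_r)_+$ minus agents. The remaining $h-e(x)$ agents of each kind are *spare* and point at the pivot, where their effects cancel. Assign identities uniformly at random within each kind.

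Define a Markov chain on load vectors. From $x$, realize $x$ in this way, draw $(i,a_i')\sim\mu$ independently, and let $i$ switch to $a_i'$. Let $\sigma$ be the law of the realization of a stationary state. Under any taxes, $C_i(a)-C_i(a_i',a_{-i})$ is the drop in Rosenthal's potential, which is a function of the loads. By stationarity its mean is zero.

We now bound the cost. Put $\bar e=\mathbb E\,e(x)/h$. Given $x$ and $(i,a_i')$, the mover is spare with probability $1-e(x)/h$. A move between two distinct resources flips the parity of both loads. Consider the effect of a move on $\max(q,1)$:

- A spare mover never increases it.
- A spare mover decreases it by one if $q\ge2$ and the target is $r_0$.
- Any other mover increases it by at most two.

Stationarity gives $\frac1n\mathbb E[1-e/h;\,q\ge2]\le2\bar e$, so $\Pr(q\ge2)\le(2n+1)\bar e$. Markov's inequality gives $\Pr(e>h/n)\le n\bar e$. Outside these two events, at least $n-2$ resources have $b(x_r)=1$. Consequently
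$$\frac{\mathbb E\,\mathrm{SC}}{n}\ge h+\frac12\Big(1-\frac2n-(3n+1)\bar e\Big)+2n\bar e\ge h+\frac12-\frac1n=\lambda h.\qquad∎$$

### 5.3. Proof of Theorem 4

(a) Fix any taxes in the base game. Let $\Sigma$ be the compact convex set of distributions with expected cost at least $\lambda nh$. By Lemma 8, for every $\mu$ some $\sigma\in\Sigma$ has expected regret zero against $\mu$. By the minimax theorem, a single $\sigma\in\Sigma$ has non-positive expected regret against every $\mu$. This $\sigma$ is a CCE. Finally, $\mathrm{OPT}\le nh$ and $\kappa\le\kappa_0<\lambda$.

(b) Fix any taxes in the amplified game, and a distribution $\mu$ on deviations. For each class $j$, apply Lemma 8 to $\mu$ conditioned on that class. If the class has probability zero, apply it to an arbitrary distribution. Draw the allocations of the classes independently from the resulting laws.

Once the other classes are fixed, class $j$ plays the base game under some taxes. The expected regret against $\mu$ is therefore zero. By Jensen's inequality, the expected social cost is at least $n(\lambda h)^k$. As in part (a), the minimax theorem yields a CCE of at least this cost.

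Since $\mathrm{OPT}\le n(h+h^k)\le2nh^k$, this CCE costs at least $\frac12\lambda^k\,\mathrm{OPT}$. Put $Q=2\kappa_0^k$. For all large $k$ we have $\frac12\lambda^k\ge Q^{7/4}$. Choosing $D$ as in Lemma 7 gives $\kappa\le Q$. ∎

## 6. Discussion and Conclusions

Increasing marginal costs suffice for taxes to match algorithms exactly, and equal weights suffice for taxes and subsidies to match them up to a constant. Without either property, taxes that cannot distinguish agents of equal weight face an obstacle unrelated to computation.

Several questions remain open. We have not determined the best constants in Theorem 3. Theorem 2 uses the multiset of weights on a resource, and we do not know whether the total load suffices for all convex costs. Theorem 4 is proved for coarse correlated equilibria only, and in part (a) the total cost is non-decreasing but the per-user latency is not. It is also open whether taxes always achieve a price of anarchy polynomial in $\kappa$.

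## References

Agrawal, S., Ding, Y., Saberi, A., Ye, Y. (2012). Price of correlations in stochastic optimization. *Oper. Res.* 60.

Barbour, A. D. (1988). Stein's method and Poisson process convergence. *J. Appl. Probab.* 25A.

Barman, S., Fawzi, O., Fermé, P. (2021). Tight approximation guarantees for concave coverage problems. *STACS*.

Bilò, V., Vinci, C. (2019). Dynamic taxes for polynomial congestion games. *ACM Trans. Econ. Comput.* 7.

Caragiannis, I., Kaklamanis, C., Kanellopoulos, P. (2010). Taxes for linear atomic congestion games. *ACM Trans. Algorithms* 7.

Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.* 3.

Dudycz, S., Manurangsi, P., Marcinkowski, J., Sornat, K. (2020). Tight approximation for proportional approval voting. *IJCAI*.

Eisenberg, E., Gale, D. (1959). Consensus of subjective probabilities: the pari-mutuel method. *Ann. Math. Statist.* 30.

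Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.

Filmus, Y., Ward, J. (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.* 43.

Fischer, M., Gairing, M., Paccagnan, D. (2023). Fair interventions in weighted congestion games. arXiv:2311.16760.

Goldstein, L., Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7.

Hart, S., Schmeidler, D. (1989). Existence of correlated equilibria. *Math. Oper. Res.* 14.

Kollias, K., Roughgarden, T. (2015). Restoring pure equilibria to weighted congestion games. *ACM Trans. Econ. Comput.* 3.

Makarychev, K., Sviridenko, M. (2018). Solving optimization problems with diseconomies of scale via decoupling. *J. ACM* 65.

Paccagnan, D., Chandan, R., Ferguson, B. L., Marden, J. R. (2021). Optimal taxes in atomic congestion games. arXiv:1911.09806.

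Paccagnan, D., Gairing, M. (2021). In congestion games, taxes achieve optimal approximation. arXiv:2105.07480.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8.

Rosenthal, R. W. (1973). A class of games possessing pure-strategy Nash equilibria. *Internat. J. Game Theory* 2.

Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. *J. ACM* 62.

Samuels, S. M. (1965). On the number of successes in independent trials. *Ann. Math. Statist.* 36.

Teicher, H. (1955). An inequality on Poisson probabilities. *Ann. Math. Statist.* 26.

## A. Appendix

### A.1. Proof of Lemma 2

By Assumption 1, $\Delta_wc(x)\ge c(w)>0$ for every sum $x$ of weights. Apply Lemma 1 to a population made of always-present agents of total weight $x$, with $\theta=0$, and two copies of each agent $i$, each with marginal $p_i$ and $\theta=1$. This gives
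$$\mathbb E\,c(x+Z_2)\le\kappa\,c\big(x+2w([N])\big).\tag{6}$$
So all the Poisson series below converge for $t\le2$, and may be differentiated term by term on $[0,1]$.

Part (a) follows directly from Assumption 1.

For (c), let $F(t)=\mathbb E\,c(S^{(t)}+Z_t)$. Then $F(0)=c(w(S))$ and $F(1)=\mathbb E\,c(Z_1)$. Differentiating in each deletion probability and each Poisson mean gives
$$F'(t)=\sum_ip_i\,\mathbb E\,\Delta_{w_i}c\big(S^{(t)}+Z_t\big)-\sum_{i\in S}\mathbb E\,\Delta_{w_i}c\big((S\setminus\{i\})^{(t)}+Z_t\big).$$
Integrating over $[0,1]$ proves (c).

For (b), take
$$\Phi(T)=\int_0^1\frac{\mathbb E\,c(T^{(t)}+Z_t)-\mathbb E\,c(Z_t)}{1-t}\,dt.$$
An added element survives with probability $1-t$, so the increments of $\Phi$ are the prices. Since $\Phi(\emptyset)=0$, it suffices to evaluate the prices.

Let $v=\sum_ip_i\le N$. Let $U_1,U_2,\dots$ be independent, each equal to $w_i$ with probability $p_i/v$. Then
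$$f(w,T)=\sum_{j\ge0}\int_0^1e^{-tv}\frac{(tv)^j}{j!}\,\mathbb E\,\Delta_wc\big(T^{(t)}+U_1+\dots+U_j\big)\,dt,$$
where only $j=0$ occurs if $v=0$. By (6), the terms with $j>J$ sum to at most $2^{-J}e^{2N}\kappa\,c(3w([N]))$, so polynomially many terms suffice. Each expectation is a polynomial in $t$ of degree at most $N$, whose coefficients can be computed by dynamic programming. Truncating the Taylor series of $e^{-tv}$ completes the evaluation. ∎

### A.2. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $P\sim\mathrm{Poi}(v)$ and $q=\Pr(P\ge t)$. We use the fact that $\Pr(\mathrm{Poi}(t)\ge t)\ge\frac12$ for $t\in\mathbb N$ (Teicher 1955). If $t\le v$, then $q\ge\frac12$ and $f^t=0$ works.

Suppose that $t>v$. Put $H(0)=0$ and
$$H(x)=\frac{\Pr(P<x)}{x\Pr(P=x)}=\sum_{j=1}^x\frac{(x-1)!}{(x-j)!\,v^j}.$$
This function is increasing and satisfies $xH(x)-vH(x+1)=-1$. Let $\gamma=1/(1+(t-v)H(t))$ and $f^t(x)=\gamma H(\min(x,t))$. Then $xf^t(x)-vf^t(x+1)$ equals $-\gamma$ for $x<t$, and is at least $1-\gamma$ for $x\ge t$.

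It remains to show that $\gamma\le2q$. Let $\phi=t\Pr(P=t)=\mathbb E[P-v;\,P\ge t]$, so that $H(t)=(1-q)/\phi$. The claim rearranges to $\phi/q-\phi/(1-q)\le2(t-v)$, that is, to
$$\mathbb E[P\mid P\ge t]+\mathbb E[P\mid P<t]\le2t.$$
This holds at $v=t$, where $q\ge\frac12$. Both conditional means are non-decreasing in $v$, by the monotone likelihood ratio property. So it also holds for $v<t$. ∎

*Proof of Lemma 4.* Write $p_r(y)$ for the vector of marginals on $r$. Expanding the square gives
$$s_r(y')=2B_r(y,y')-s_r(y)-\|p_r(y)-p_r(y')\|^2.\tag{7}$$
With $y'=y^0$, this shows that the first inequality of the lemma implies the second.

Let $y^*$ maximize the concave function $\Theta=\sum_{r\in\mathcal R^+}\omega_r\ln s_r$ on $Y$. The derivative of $s_r$ at $y^*$ towards $y'$ is $2(B_r(y^*,y')-s_r(y^*))$. By optimality, $y^*$ satisfies the first inequality with $1$ in place of $1.001$.

We now turn to computation. The set $\mathcal R^+$ is found by linear programming. For $r\in\mathcal R^+$ we have $\omega_r\ge2^{-\mathrm{poly}}$, and some midpoint $y'$ of two vertices of $Y$ has $s_r(y')\ge2^{-\mathrm{poly}}$. Optimality and (7) give $s_r(y^*)\ge\omega_rs_r(y')/(2\Omega)\ge2^{-\mathrm{poly}}$.

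Below half of this bound, replace the logarithm by its tangent. The objective becomes Lipschitz, stays concave, and is still maximized at $y^*$. The ellipsoid method finds a rational $y\in Y$ within any prescribed $2^{-\mathrm{poly}}$ of the maximum. Concavity, optimality and (7) yield
$$\Theta(y^*)-\Theta(y)\ge\sum_{r\in\mathcal R^+}\omega_r\,\frac{\|p_r(y)-p_r(y^*)\|^2}{s_r(y^*)}.$$
So the marginals of $y$ can be made exponentially close to those of $y^*$, which gives the constant $1.001$. ∎

### A.3. Proof of Lemma 5

We need three facts.

**(i)** An integer random variable with variance $\sigma^2$ has an atom of size at least $(1+12\sigma^2)^{-1/2}$. To see this, add an independent uniform variable on $[0,1]$, and recall that a density bounded by $M$ has variance at least $1/(12M^2)$.

**(ii)** Let $\rho$ be the law of a sum of independent Bernoulli and Poisson variables, with mean $v$ and variance $\sigma^2>0$. Then $\rho$ has a mode at $m$ or $m+1$, and
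$$\rho(j)\ge\Big(1-\frac{j-v}{\sigma^2}\Big)\rho(j-1)\ \text{ for }j\ge v,\qquad\rho(j)\ge\Big(1-\frac{v-j}{\sigma^2}\Big)\rho(j+1)\ \text{ for }j\le v.$$
By taking limits, it suffices to treat Bernoulli sums. The law of such a sum is non-decreasing on the integers at most its mean, and non-increasing on those at least its mean (Samuels 1965). This locates the mode.

For $z\ge1$, the law proportional to $z^j\rho(j)$ is again that of a Bernoulli sum. Its mean is
$$v+\sum_i\frac{p_i(1-p_i)(z-1)}{1-p_i+p_iz}\ge v+\sigma^2(1-1/z).$$
If $0\le j-v<\sigma^2$, choose $z$ with $1-1/z=(j-v)/\sigma^2$. The new mean is at least $j$, so $z\rho(j)\ge\rho(j-1)$. For larger $j$ the first inequality is trivial. The second follows by exchanging successes and failures.

**(iii)** For $|x-m|=j$ and $x\ge0$, we have $\Pi(x)\ge\big(1-\frac{j(j+1)}{2v}\big)\Pi(m)$. Indeed, the $i$th step away from the mode $m$ multiplies $\Pi$ by at least $1-i/v$.

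Now let $k=b-a+1$.

*Case $k(k+1)>v$.* Let $k'\le k$ be the least positive integer with $k'(k'+1)>v$. By (iii) and (i),
$$\Pi([a,b])\ge\frac{k'}{2}\,\Pi(m)\ge\frac{k'}{2\sqrt{1+12k'(k'+1)}}\ge\frac1{10}.$$
The left side of the lemma is at most $\mathbb E\,c(\mathrm{Poi}(v))\le\kappa\omega$, so the lemma holds.

*Case $k(k+1)\le v$.* Apply Lemma 1 to the optimal solution of (1), with a common value of $\theta$. The resulting law $\rho$ has mean $v$ and satisfies $\sum_x\rho(x)c(x)\le\kappa\omega$. Its variance moves continuously from $s^0$ to $v$ as $\theta$ moves from $0$ to $1$. Choose $\theta$ so that the variance is $\sigma^2=\max(k(k+1),s^0)$.

Every $x\in[a,b+1]$ lies in $[m-k+1,m+k]$. Walking from the mode to $x$ with (ii) gives
$$\rho(x)\ge\Big(1-\frac{k(k+1)}{2\sigma^2}\Big)\max\rho\ge\frac{1}{2\sqrt{1+12\sigma^2}}.$$
Hence
$$\sum_{x=a}^{b+1}\Pi(x)c(x)\le2\kappa\omega\,\Pi(m)\Big(\sqrt{1+12k(k+1)}+\sqrt{12s^0}\Big).$$
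By (iii),
$$\Pi([a,b])\ge\Big(k-\frac{(k-1)k(k+1)}{6v}\Big)\Pi(m)\ge\frac{5k+1}{6}\,\Pi(m).$$
Finally $\sqrt{1+12k(k+1)}\le5(5k+1)/6$, since this is equivalent to $(k-1)(193k+11)\ge0$. The last three inequalities prove the lemma. ∎

### A.4. Proof of Lemma 7

*The cost $g$.* Let $X=|\hat S|$ and $X'=|S|$, with marginals $p_i$ and common mean $v$. We first show that
$$\mathbb E\,b(X)-\mathbb E\,b(X')\le\tfrac12(1+e^{-2})<0.5677.\tag{8}$$
Put $\delta_i=\min(p_i,1-p_i)$, $\delta=\sum_i\delta_i$ and $x_0=|\{i:p_i>\frac12\}|$. The probability that $X$ has the parity of $x_0$ is $\frac12\big(1+\prod_i(1-2\delta_i)\big)$. There are three cases.

- If $x_0$ is even, then $\mathbb E\,b(X)\le\frac12$.
- If $x_0$ is odd and $b(x_0)=0$, subtract $\Pr(X=x_0)\ge\prod_i(1-\delta_i)$. Again $\mathbb E\,b(X)\le\frac12$.
- If $b(x_0)=1$, then $\mathbb E\,b(X)\le\frac12(1+e^{-2\delta})$, and a union bound gives $\mathbb E\,b(X')\ge(1-\delta)_+$. The difference of these bounds is largest at $\delta=1$.

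If $v\ge(1-2/n)h$, then (8) bounds $\mathbb E\,b(X)-\mathbb E\,b(X')$ by $0.569\,v/h$. Otherwise Chebyshev's inequality gives $\mathbb E\,b(X)\le n^2v/h^2$, which is smaller still for large $h$.

Next, Jensen's inequality gives $\mathbb E(X'-h)_+\ge(v-h)_+$. We also have
$$\mathbb E(X-h)_+\le(v-h)_++v/\sqrt h.$$
For $v\ge h/2$ this follows from $\mathbb E(X-v)_+\le\sqrt v/2$. For $v<h/2$ it follows from $(X-h)_+\le(X-v)^2/(2h)$. Altogether, for large $h$,
$$\mathbb E\,g(X)-\mathbb E\,g(X')\le\Big(0.2845+\frac{2n^2}{\sqrt h}\Big)\frac vh\le\frac{0.285}{h}\,\mathbb E\,g(X').$$

*The cost $c$.* Now $X=w(\hat S)$ and $X'=w(S)$ are vectors, and the coordinates of $X$ are independent. Put $\bar v=\mathbb E|X|/D$ and $z=\mathbb E\,G(X)$. By the first part, $\bar v\le z\le\kappa_0\,\mathbb E\,G(X')$.

We use the inequality of H. P. Rosenthal (1970). For independent centered variables $\xi_j$ and $k\ge2$,
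$$\mathbb E\Big|\sum_j\xi_j\Big|^k\le C_k\Big[\Big(\sum_j\mathbb E\,\xi_j^2\Big)^{k/2}+\sum_j\mathbb E|\xi_j|^k\Big].$$
Applied to a coordinate $X_j$ of mean $v_j$, it bounds the $k$th absolute central moment by $O_k(v_j^{k/2}+v_j)$. Since $g$ is 2-Lipschitz, the same bound holds for $g(X_j)$, whose variance is $O(v_j)$. A second application gives
$$\mathbb E|G(X)-z|^k\le O_k(D^{-k})\big((D\bar v)^{k/2}+D\bar v\big)\le O_k(1/D)\,(\bar v^k+\bar v).$$
Since $G^k\le\frac32z^k+O_k(|G-z|^k)$, we get $\mathbb E\,G(X)^k\le2z^k+\bar v$ for large $D$. By Jensen's inequality,
$$\mathbb E\,c(X)\le2(\bar v+z^k)\le2\kappa_0^k\,\mathbb E\,c(X').\qquad∎$$

### A.5. The load-based recursion need not have a monotone solution

Theorem 2 of Fischer et al. (2023) assumes a non-decreasing solution of their recursion (7). For one agent of weight $1$ and marginal $1$, that recursion reads
$$xf(x)-f(x+1)=c(x)-\mathbb E\,c(\mathrm{Poi}(1)),\qquad x\ge0.$$
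Take $c(x)=x+(x-1)_+$, which comes from a non-decreasing semi-convex latency. Write $f=1+F$, so that $xF(x)-F(x+1)=(x-1)_+-1/e$.

The equations at $x=0$ and $x=1$ give $F(1)=1/e$ and $F(2)=2/e$. If $F$ is non-decreasing, then $F(\frac12)\le1/e$. The equations at $x=\frac12$ and $x=\frac32$ then give
$$F(\tfrac52)\le\frac{13}{4e}-\frac12<\frac2e=F(2),$$
a contradiction.
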